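# The Shape of a Quantile Distortion Decides the Complexity of Risk-Sensitive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile distortion makes offline distributional reinforcement learning pessimistic by subtracting a level-dependent penalty from the return quantiles in every backup. We ask for which penalties the resulting distribution can be optimized over policies. For penalties $c(s,a)\psi(\tau)$ with a fixed shape $\psi$, we give a complete answer for conditional value-at-risk (CVaR) and for the entropic risk. If $\psi$ is nonincreasing, the optimal CVaR is given by an exact Bellman equation and can be approximated in fully polynomial time. For every other shape, including every shape that emphasizes both tails, this problem is PSPACE-complete. For the entropic risk, every nonconstant shape is PSPACE-complete. We also give two relaxations under which CVaR planning with two-sided pessimism is tractable.

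## 1 Introduction

Distributional reinforcement learning estimates the law of the return [2], which lets an agent optimize criteria other than the mean [3]. In the offline setting, the estimate must also be pessimistic. CODAC [4] lowers all quantiles of a state-action pair by the same amount. Iwaki and Osogami [1] argue that the tails call for more pessimism than the center, and introduce a *quantile distortion* whose size depends on the quantile level. They prove that the resulting distorted distributional evaluation (DDE) is a contraction, and they propose applying risk measures to its output for control.

Their analysis concerns a fixed policy. We ask: *for which distortions can a good policy be found?* Uniform pessimism only changes the rewards, so it adds no computational difficulty. A non-uniform penalty depends on the rank of an outcome among all outcomes, and hence on what the policy does along other trajectories.

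We show that the answer depends only on the monotonicity of the penalty. In the table, "polynomial" refers to the size of the model, the horizon and the inverse accuracy. The entries in bold are our contribution.

| Shape of the penalty | Mean | CVaR | Entropic risk |
|---|---|---|---|
| Constant | polynomial | polynomial | polynomial |
| Nonincreasing, nonconstant | polynomial | **polynomial** | **PSPACE-complete** |
| Any other | polynomial | **PSPACE-complete** | **PSPACE-complete** |

Thus extra pessimism in the lower tail keeps CVaR planning tractable, while any extra pessimism in the upper tail makes it intractable. The entropic risk, which ordinarily needs no memory of past rewards [9], becomes the more fragile criterion.

Our positive result extends the budget augmentation of Bäuerle and Ott [5]. That method and its recent developments [6, 7] treat returns that are sums along a trajectory, which a distorted return is not. Augmenting by the risk level instead fails for CVaR control even without distortion [8]. Known PSPACE-hardness results for planning use partial observation [10], vector rewards [11], or exact thresholds on numbers written in binary [12]. Ours holds with full observation, one scalar reward and inverse-polynomial accuracy. To our knowledge, the complexity of control under quantile distortion has not been studied.

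## 2 Preliminary

### 2.1 Distorted Distributional Evaluation

We consider a finite Markov decision process (MDP) with initial state $s_0$, finitely supported rewards in $[-1,1]$, discount factor $\gamma$, and horizon $H=1/(1-\gamma)$. Action sets may depend on the state. In offline learning, this is the empirical MDP of the dataset. We write $F_\mu$ and $F_\mu^{-1}$ for the distribution and quantile functions of a law $\mu$, and $w_p$ for the $p$-Wasserstein distance.

For a bounded function $\varphi$ on $[0,1]$, the distortion operator is

$$\mathcal Q_\varphi\mu=\mathrm{Law}\big(F_\mu^{-1}(U)-\varphi(U)\big),\qquad U\sim\mathrm{Unif}(0,1).$$

When $F_\mu^{-1}-\varphi$ is nondecreasing, it is the quantile function of $\mathcal Q_\varphi\mu$, as in [1]. Otherwise, our definition follows the formula for atoms in [1], which takes the law of the shifted atoms whatever their order. The same operation is a step of Brenier's transport-collapse scheme [13].

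A policy $\pi$ maps a history $h=(s_0,a_0,r_0,\dots,s)$ to a distribution over actions. Given a penalty $\phi(s,a,\tau)\in[0,1]$, its *distorted return* is defined by

$$\eta^\pi(h)=\sum_a\pi(a|h)\,\mathcal Q_{\phi(s,a,\cdot)}\mathrm{Law}(R+\gamma Z'),\qquad Z'\sim\eta^\pi(h,a,R,S'),\tag{1}$$

where $R$ and $S'$ are the reward and next state after $(s,a)$. We abbreviate $\eta^\pi=\eta^\pi(s_0)$.

The quantile coupling is optimal for every convex transport cost. Hence $\mathcal Q_\varphi$ increases no such cost. These costs are also jointly convex under mixing. It follows that (1) is a $\gamma$-contraction in $\sup_h w_p$, and that its unique bounded solution is supported on $[-2H,H]$. For stationary $\pi$, this is the fixed point of DDE. Contraction also gives *stability*: perturbing every backup by $\xi$ in $w_p$ changes $\eta^\pi$ by at most $H\xi$.

### 2.2 Risk-Sensitive Control

Let $G_\mu(b)=\int(b-z)_+\,d\mu(z)$. For fixed rationals $\alpha\in(0,1)$ and $\beta>0$, our criteria are

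$$\mathrm{CVaR}_\alpha(\mu)=\frac1\alpha\int_0^\alpha F_\mu^{-1}(\tau)\,d\tau=\max_b\Big\{b-\frac{G_\mu(b)}\alpha\Big\}\tag{2}$$

and $\mathrm{Ent}_\beta(\mu)=-\beta^{-1}\log\int e^{-\beta z}d\mu(z)$. The maximum in (2) is attained at any $\alpha$-quantile [14].

A *shape* is a continuous, piecewise $C^1$ function $\psi:[0,1]\to[0,1]$ that can be evaluated to accuracy $\delta$ in time polynomial in $1/\delta$. We denote its Lipschitz constant by $\Lambda$ and put $\Psi(\tau)=\int_0^\tau\psi$.

For a fixed criterion $\rho$ and shape $\psi$, the problem $\mathrm{Plan}(\rho,\psi)$ is the following. Given an MDP, weights $c(s,a)\in[0,1]$ and $\varepsilon>0$, all rational, compute $\sup_\pi\rho(\eta^\pi)$ to within $\varepsilon$ for the penalty $\phi=c(s,a)\psi(\tau)$.

The *size* of an instance is its encoding length plus $H+1/\varepsilon$. We call the problem PSPACE-complete if it is solvable in space polynomial in the size and every language in PSPACE reduces to instances of polynomial size.

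The mean of (1) is the ordinary value for the rewards $r-c(s,a)\Psi(1)$. If $\psi$ is constant, the whole law is the ordinary return for these rewards. This accounts for the first column of the table and, by [5, 9] and discretization, for its first row.

## 3 Distorted Distributional Control

### 3.1 Nonincreasing Distortions

We begin by pulling a threshold back through one distortion. The next lemma is the stop-loss decomposition of comonotonic sums [15], and we include a short proof. All other proofs are in Appendix A.

**Lemma 1.** *For $\varphi:[0,1]\to[0,1]$,*

$$G_{\mathcal Q_\varphi\mu}(b)\le\min_{u\in[0,1]}\Big\{G_\mu(b+u)+\int_0^1(\varphi(\tau)-u)_+\,d\tau\Big\},$$

*with equality if $\varphi$ is nonincreasing.*

*Proof.* Let $q=F_\mu^{-1}$ and integrate $(b+\varphi-q)_+\le(b+u-q)_++(\varphi-u)_+$. Equality holds at $\tau$ if $u$ lies in the closed interval with endpoints $q(\tau)-b$ and $\varphi(\tau)$. For nonincreasing $\varphi$, these endpoints move in opposite directions, so any two of the intervals meet. Each also meets $[0,1]$. Hence they have a common point in $[0,1]$. ∎

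The lemma expresses the distortion as a minimum, which commutes with minimization over policies. Let $g(s,a,u)=\int_0^1(\phi(s,a,\tau)-u)_+d\tau$.

**Theorem 1 (Bellman Equation for Distorted CVaR).** *Let every $\phi(s,a,\cdot)$ be nonincreasing. Among functions that are 1-Lipschitz in $b$ and within a bounded distance of $b_+$, the equation*

$$V(s,b)=\min_{a,\;u\in[0,1]}\Big\{g(s,a,u)+\gamma\,\mathbb E\,V\Big(S',\frac{b+u-R}{\gamma}\Big)\Big\}\tag{3}$$

*has a unique solution, and*

$$\max_\pi\mathrm{CVaR}_\alpha(\eta^\pi)=\max_b\{b-V(s_0,b)/\alpha\}.$$

*For a nonincreasing shape $\psi$, $\mathrm{Plan}(\mathrm{CVaR}_\alpha,\psi)$ is solvable in polynomial time. The algorithm also returns an $\varepsilon$-optimal deterministic policy with polynomially many memory states.*

In (3), the agent chooses how to pay the penalty. It adds a part $u$ to the budget $b$ that it still has to earn, and pays the excess $g$ immediately.

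### 3.2 All Other Distortions

Our main result shows that Theorem 1 extends to no other shape, unless $\mathrm P=\mathrm{PSPACE}$.

**Theorem 2 (Hardness of Distorted Control).** *Let $\psi$ be a shape.*

1. *If $\psi$ is not nonincreasing, $\mathrm{Plan}(\mathrm{CVaR}_\alpha,\psi)$ is PSPACE-complete.*
2. *If $\psi$ is not constant, $\mathrm{Plan}(\mathrm{Ent}_\beta,\psi)$ is PSPACE-complete.*

The proof combines two effects. First, a small distortion of any nonconstant shape acts as a running cost that is nonlinear in the conditional distribution function of the return. Each threshold to which the criterion is sensitive can then couple an early decision with later ones. With $n$ thresholds, we can encode an arbitrary quadratic cost in a game of $n$ rounds.

The entropic risk is sensitive to all thresholds, whereas CVaR is sensitive to only one. The second effect removes this difference. Where $\psi$ increases, the distorted quantiles can cross a single threshold many times, so one distortion turns that threshold into $n$.

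In Theorem 2 the horizon grows with the instance. Fixing the discount factor does not make the problem easy.

**Theorem 3 (Hardness at a Fixed Discount).** *If $\psi$ is not nonincreasing, $\mathrm{Plan}(\mathrm{CVaR}_\alpha,\psi)$ is NP-hard for every fixed $\gamma\in(0,1)$. This holds for episodes of at most five steps with only two nonzero weights, and also when policies are required to be stationary.*

The hardness carries over to count-based weights and to the projected variant of DDE. It also has an unconditional counterpart.

**Corollary 1.** *Let $\psi$ be a shape that is not nonincreasing.*

1. *CVaR planning is PSPACE-hard on the empirical MDP of an explicitly listed dataset, with $c(s,a)=1/\sqrt{N(s,a)}$ for the counts $N(s,a)$.*
2. *It is PSPACE-hard when each backup is projected onto polynomially many quantile atoms.*
3. *For every $q$, there is an instance of size polynomial in $q$ on which every $\varepsilon$-optimal policy needs at least $2^{q-1}$ memory states.*

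### 3.3 Planning with Two-Sided Pessimism

The statistical analysis in [1] points to penalties that are large in both tails, and these fall on the hard side. We give two ways to plan with them.

**Rearrangement.** Call $\psi$ *U-shaped* if it is nonincreasing on $[0,1/2]$ and $\psi(1-\tau)=\psi(\tau)$. Its nonincreasing rearrangement is $\psi^\downarrow(\tau)=\psi(\tau/2)$. We indicate the shape in use by a subscript.

**Proposition 1 (Rearranged Pessimism).** *If $\psi$ is U-shaped, then for every $\pi$ and $\alpha$,*

$$\mathrm{CVaR}_\alpha(\eta^\pi_{2\psi})\le\mathrm{CVaR}_\alpha(\eta^\pi_{\psi^\downarrow})\le\mathrm{CVaR}_\alpha(\eta^\pi_{\psi}).$$

Whenever $\psi$ gives a lower confidence bound on the true CVaR, so does $\psi^\downarrow$. Moreover, Theorem 1 applied to $\psi^\downarrow$ finds in polynomial time a policy $\hat\pi$ with

$$\mathrm{CVaR}_\alpha(\eta^{\hat\pi}_\psi)\ge\sup_\pi\mathrm{CVaR}_\alpha(\eta^\pi_{2\psi})-\varepsilon.$$

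Tractability therefore costs at most a doubling of the penalty.

**Approximation.** Alternatively, we can keep the shape and tolerate an error that is a fixed fraction of the total penalty.

**Theorem 4 (Approximation Scheme).** *Let $\psi$ be any shape, $\delta\in(0,1)$, and $W=H\max_{s,a}c(s,a)$. The optimal CVaR can be computed to within $\varepsilon+\delta W$ in time $(\mathrm{size})^{O(\delta^{-2})}$.*

By Theorems 1 and 2, and assuming $\mathrm P\ne\mathrm{PSPACE}$, the dependence on $1/\delta$ can be made polynomial exactly when $\psi$ is nonincreasing.

## 4 Conclusion

We classified the shapes of quantile distortion by the complexity of risk-sensitive control. DDE is a contraction for all of them. However, unless $\mathrm P=\mathrm{PSPACE}$, CVaR can be optimized in fully polynomial time only for nonincreasing shapes, and the entropic risk only for constant ones. For a U-shaped penalty, rearrangement preserves pessimism for CVaR and restores a Bellman equation.

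These are worst-case results for a fixed penalty, which is the setting of the fixed-point analysis in [1]. Penalties that are re-estimated from an ensemble during training are outside their scope.

## References

1. Iwaki, R., Osogami, T.: Distorted distributional policy evaluation for offline reinforcement learning. arXiv:2601.01917 (2026)
2. Bellemare, M.G., Dabney, W., Munos, R.: A distributional perspective on reinforcement learning. ICML (2017)
3. Dabney, W., Ostrovski, G., Silver, D., Munos, R.: Implicit quantile networks for distributional reinforcement learning. ICML (2018)
4. Ma, Y.J., Jayaraman, D., Bastani, O.: Conservative offline distributional reinforcement learning. NeurIPS (2021)
5. Bäuerle, N., Ott, J.: Markov decision processes with average-value-at-risk criteria. Math. Methods Oper. Res. 74 (2011)
6. Ávila Pires, B., et al.: Optimizing return distributions with distributional dynamic programming. arXiv:2501.13028 (2025)
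7. Muni, A., Taboga, V., Derman, E., Bacon, P.-L., Delage, E.: Reward redistribution for CVaR MDPs using a Bellman operator on L-infinity. arXiv:2602.03778 (2026)
8. Hau, J.L., Delage, E., Ghavamzadeh, M., Petrik, M.: On dynamic programming decompositions of static risk measures in Markov decision processes. arXiv:2304.12477 (2023)
9. Hau, J.L., Petrik, M., Ghavamzadeh, M.: Entropic risk optimization in discounted MDPs. AISTATS (2023)
10. Papadimitriou, C.H., Tsitsiklis, J.N.: The complexity of Markov decision processes. Math. Oper. Res. 12 (1987)
11. Randour, M., Raskin, J.-F., Sankur, O.: Percentile queries in multi-dimensional Markov decision processes. CAV (2015)
12. Haase, C., Kiefer, S.: The odds of staying on budget. ICALP (2015)
13. Brenier, Y.: Averaged multivalued solutions for scalar conservation laws. SIAM J. Numer. Anal. 21 (1984)
14. Rockafellar, R.T., Uryasev, S.: Conditional value-at-risk for general loss distributions. J. Bank. Finance 26 (2002)
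15. Dhaene, J., Denuit, M., Goovaerts, M.J., Kaas, R., Vyncke, D.: The concept of comonotonicity in actuarial science and finance: theory. Insurance Math. Econom. 31 (2002)
16. Shamir, A.: IP = PSPACE. J. ACM 39 (1992)
17. Arora, S., Barak, B.: Computational Complexity: A Modern Approach, Chapter 8. Cambridge University Press (2009)
18. Rosenberg, I.G.: Reduction of bivalent maximization to the quadratic case. Cahiers Centre Études Rech. Opér. 17 (1975)
19. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations (1972)
20. Kuznetsov, N.N.: Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation. USSR Comput. Math. Math. Phys. 16 (1976)

## A Proofs

### A.1 Proof of Theorem 1

The right side of (3) defines a monotone operator $\mathcal B$. It preserves the stated class and is a $\gamma$-contraction in the supremum norm, so it has a unique fixed point $V$.

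Let $V^*(s,b)=\inf_\pi G_{\eta^\pi(s)}(b)$, which belongs to the same class. The continuation of a policy is a policy, and $G$ is linear under mixing. Hence (1) and the equality in Lemma 1 give $V^*\ge\mathcal BV^*$. Iterating gives $V^*\ge V$.

Conversely, start from a budget $b$, play a minimizer $(a,u)$ of (3), and update the budget to $(b+u-r)/\gamma$. The budget $b_h$ is a function of the history, so this defines a policy $\pi$. Let

$$D=\sup_h\{G_{\eta^\pi(h)}(b_h)-V(s_h,b_h)\},$$

where $h$ ranges over the histories of $\pi$ and $s_h$ is the last state of $h$. This supremum is finite, and Lemma 1 gives $D\le\gamma D$. Thus $D\le0$, so $V^*=V$ and the infimum is attained. Exchanging the maxima over $\pi$ and $b$ in (2) proves the formula.

For the algorithm, take grids of mesh at most $\delta$ on $[-2H,H]$ and $[0,1]$, including the endpoints. Let $[b]$ be the point of the first grid nearest to $b$. Every law $\mu$ on $[-2H,H]$ satisfies

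$$|G_\mu(b)-G_\mu([b])-(b-H)_+|\le\delta,\tag{4}$$

and hence so does $V(s,\cdot)$.

Consider the finite discounted MDP with states $(s,b)$ and actions $(a,u)$ on these grids. With $b'=(b+u-R)/\gamma$, its next state is $(S',[b'])$. Its cost is $g+\gamma\mathbb E(b'-H)_+$, computed to accuracy $\delta$.

By (4), $V$ satisfies the optimality equation of this MDP up to $O(\delta)$. Its optimal value $\hat V$ is therefore within $O(H\delta)$ of $V$. By Lemma 1 and (4), its optimal stationary policy has $G\le\hat V+O(H\delta)$ in the original MDP. We take $\delta$ to be a small multiple of $\alpha\varepsilon/H$ and maximize $b-\hat V(s_0,b)/\alpha$ over the grid. ∎

### A.2 Proof of Theorem 2

Below, "const" denotes a quantity that does not depend on the policy. The letter $P$ denotes a polynomial in $n$ that may change from line to line and does not depend on the small parameters $m,c,\theta$.

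**The source problem.** In a *quadratic game*, bits $x_1,\dots,x_n$ are set in order. Prescribed bits are fair coins, and a player who sees the past chooses the others. The cost is

$$J(x)=J_0+\sum_{t\le i}J_{ti}x_tx_i\ge0,$$

with integer coefficients of size $O(n)$. It is PSPACE-hard to distinguish $\min\mathbb EJ=0$ from $\min\mathbb EJ\ge1/2$.

Indeed, every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ [16, 17]. Write the verifier's final test as a circuit of AND gates on literals. Let the player act as the prover and then announce the values of all gates. Charge $1$ for a rejecting output, and charge $uv-2(u+v)w+3w$ for each gate $w=u\wedge v$ [18]. The latter charge is zero for a correct gate and at least $1$ otherwise, which proves the claim.

**Layered instances.** In our instances, each nonabsorbing state occurs at a single time. An episode ends at an exit state, which pays a deterministic reward and leads to an absorbing state. All other rewards, and all weights not mentioned, are zero.

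We state payoffs and weights in time-zero units, so their actual values at time $t$ are $\gamma^{-t}$ times the stated ones. Scaling a law and a penalty together scales the distorted law, so the discount disappears from (1). We write $Z$ for the undistorted payoff.

Given a function $k$ and points $z_0<\dots<z_n$, put

$$v_j=k(z_{j-1})-k(z_j),\qquad\kappa_j=k'(z_j)-k'(z_{j-1}).$$

Call $(k,z)$ *regular* if the following hold for some $K$ polynomial in $n$:

- $z_j-z_{j-1}>1/K$ and $|v_j|,|\kappa_j|\in[1/K,K]$;
- $k$ is $C^2$ with $|k''|\le K$ on each $[z_j-1/K,z_j]$.

**Lemma 2 (First-Order Expansion).** *Let $(k,z)$ be regular and $Z\in\{z_0,\dots,z_n\}$. Suppose that the weights $c_t$ along every episode sum to at most $\bar c\le1/K$. With $F_{tj}=\mathbb P(Z<z_j\mid h_t,a_t)$, every policy satisfies*

$$\int k\,d\eta^\pi=\mathbb Ek(Z)+\mathbb E\sum_tc_t\Big(\sum_{j=1}^n\kappa_j\Psi(F_{tj})-k'(z_n)\Psi(1)\Big)+O(K\bar c^2).$$

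*Proof.* Run (1) backward from the exits. A distortion moves mass down by an amount in $[0,c_t]$. The mass that starts at $z_j$ therefore stays in $[z_j-\bar c,z_j]$, and these intervals are disjoint. At time $t$, this mass occupies exactly the levels between $F_{tj}$ and $F_{t,j+1}$, where $F_{t0}=0$ and $F_{t,n+1}=1$. By backward induction,

$$M_j:=\int_{[z_j-\bar c,z_j]}(z_j-z)\,d\eta^\pi(z)=\mathbb E\sum_tc_t\big(\Psi(F_{t,j+1})-\Psi(F_{tj})\big).$$

Taylor's formula gives $\int k\,d\eta^\pi=\mathbb Ek(Z)-\sum_jk'(z_j)M_j+O(K\bar c^2)$. Summation by parts finishes the proof. ∎

**Lemma 3 (Embedding).** *Let $\psi$ be nonconstant and $(k,z)$ regular. For every quadratic game, there are $m\ge1/P$ and a layered instance as in Lemma 2, with $O(n^2)$ states and depth $O(n)$, whose policies are the strategies of the game and satisfy*

$$\Big|\int k\,d\eta^\pi-\mathrm{const}-m^3\,\mathbb E^\pi J\Big|\le\frac{m^3}{20}.$$

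*Proof.* Fix an interval $[\tau_*-\zeta,\tau_*+\zeta]\subset(0,1)$ on which $\psi'$ is continuous and $|\psi'|\ge\lambda>0$. Put $y=\zeta/(8n(n+1))$ and $p=2(n+1)y$, so that $2np=\zeta/2$.

A *lottery* is a step at which the episode exits with unconditional probability $p$. By default, it assigns mass $2y$ to each payoff $z_j$. Its transition probabilities are these masses divided by the probability of reaching the step. To *move $d$ at gap $j$* is to transfer the signed mass $d$ from $z_j$ to $z_{j-1}$. This adds $d$ to the mass below $z_j$ and leaves the mass below every other $z_i$ unchanged.

Round $t$ has three steps.

1. The bit $x_t$ is drawn or chosen, and the state stores it until the round ends.
2. A lottery moves $-yx_t$ at gap $t$.
3. A lottery with distortion weight $c$ moves $yx_t$ at gap $t$, and also $d_{jt}x_t$ at each gap $j\le t$.

An episode that survives all rounds pays $z_0$ with probability $\tau_*$ and $z_n$ otherwise. All masses are nonnegative if $d:=\max|d_{jt}|\le y/2$.

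Survival does not depend on the bits. In particular, step 3 of round $t$ is reached with probability $\sigma_t=1-(2t-1)p\ge1/2$. We index the distorted steps by their rounds, and take expectations of bits in the game.

The moves $\mp yx_i$ of each later round $i$ cancel. Hence, at step 3 of round $t$,

$$F_{tj}=f_{tj}+\frac1{\sigma_t}\Big(yx_t\mathbf 1_{j=t}+\sum_{i\ge\max(t,j)}d_{ji}\,\mathbb E[x_i\mid x_1,\dots,x_t]\Big),\tag{5}$$

where $f_{tj}$ depends on neither the policy, nor $c$, nor the $d_{ji}$. The conditional probability of surviving all rounds is at least $1-\zeta/2$. Thus $f_{tt}$ and $f_{tt}+y/\sigma_t$ lie within $\zeta/2$ of $\tau_*$. Define

$$\Delta_t=\psi(f_{tt}+y/\sigma_t)-\psi(f_{tt}),\qquad e_t=\sigma_t\big(\Psi(f_{tt}+y/\sigma_t)-\Psi(f_{tt})\big).$$

Then $|\Delta_t|\ge\lambda y$ and $0\le e_t\le y$.

Expand $\Psi$ to first order in the last sum of (5). Since $x_t\in\{0,1\}$, the tower property gives

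$$\sigma_t\mathbb E\Psi(F_{tj})=\mathrm{const}+\mathbf 1_{j=t}e_t\mathbb Ex_t+\mathbb E\Big[\big(\psi(f_{tj})+\mathbf 1_{j=t}\Delta_tx_t\big)\sum_{i\ge\max(t,j)}d_{ji}x_i\Big]+O(\Lambda n^2d^2).$$

Also, $\mathbb Ek(Z)=\mathrm{const}+\sum_{j\le i}v_jd_{ji}\mathbb Ex_i$. Lemma 2 with $\bar c=nc$ now yields

$$\int k\,d\eta^\pi=\mathrm{const}+c\sum_{t<i}\kappa_t\Delta_td_{ti}\,\mathbb E[x_tx_i]+\sum_iL_i\,\mathbb Ex_i+O\big(P(cd^2+c^2)\big),\tag{6}$$

where

$$L_i=c\kappa_i(e_i+\Delta_id_{ii})+\sum_{j\le i}d_{ji}\Big(v_j+c\kappa_j\sum_{t\le i}\psi(f_{tj})\Big).$$

Set $c=m^2$ and $d_{ti}=mJ_{ti}/(\kappa_t\Delta_t)$ for $t<i$. The equation $L_i=m^3J_{ii}$ is then linear in the single unknown $d_{ii}$. Its coefficient is $v_i+O(Pm^2)$, and its other terms are $O(Pm)$. For a sufficiently small inverse polynomial $m$, it has a solution $d_{ii}=O(Pm)$.

Now (6) equals $\mathrm{const}+m^3\mathbb EJ+O(Pm^4)$. We take $m$ small enough that $d\le y/2$, $nc\le1/K$, and the error is at most $m^3/20$. ∎

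For CVaR we use a particular $k$. Let $n'\in\{n+1,n+2\}$ be even, and put

$$I=\bigcup_{0\le i<n'/2}(2i,2i+1),\qquad k(z)=|I\cap[z,\infty)|,\qquad z_j=j+\tfrac12.\tag{7}$$

This pair is regular with $K=4$, $v_j=1/2$ and $\kappa_j=(-1)^{j+1}$.

**Lemma 4 (Folding).** *Suppose that $\psi$ is not nonincreasing, and consider a layered instance whose laws $\eta^\pi$ are supported on $(0,n')$. For every $\theta>0$ below a constant multiple of $1/n$, we can prefix two steps without choices so that the new instance has CVaR*

$$\mathrm{const}-\frac{\omega\theta}{\alpha}\Big(\int k\,d\eta^\pi+O(n^2\theta)\Big).$$

*Here $k$ is given by (7) and $\omega=\min(\alpha,1-\alpha)/2$. The new payoffs and the single new weight are $O(n)$.*

*Proof.* Fix $[\tau_-,\tau_+]\subset(0,1)$ on which $\psi'\ge\lambda>0$. Put

$$C=\frac{n'}{\psi(\tau_+)-\psi(\tau_-)},\qquad b=-C\psi(\tau_-),\qquad\ell=b+C\psi.$$

Then $\ell$ maps $[\tau_-,\tau_+]$ increasingly onto $[0,n']$. Its inverse $B$ satisfies $B'\ge1/(C\Lambda)$. Let $\nu$ be the finitely supported law on $[-2C,2C]$ with

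$$F_\nu(z)=\begin{cases}\tau_-,&-2C\le z<0,\\ B(2i+1),&2i\le z<2i+2,\quad 0\le i<n'/2,\\ \tau_+,&n'\le z<2C.\end{cases}$$

Its atom at $n'$ has mass at least $1/(C\Lambda)$, and we take $\theta\le1/(C\Lambda)$.

The second new step has weight $C$. It enters the given instance with probability $\theta$, and otherwise exits according to $\nu-\theta\delta_{n'}$. The law that it distorts is $\mu=\nu+\theta(\eta^\pi-\delta_{n'})$.

Outside $[\tau_-,\tau_+]$, the function $F_\mu^{-1}$ does not depend on the policy. Inside, the condition $F_\mu^{-1}(\tau)\le z<\ell(\tau)$ is equivalent to $B(z)<\tau\le F_\mu(z)$. By Fubini's theorem,

$$G_{\mathcal Q_{C\psi}\mu}(b)=\int_0^1(\ell-F_\mu^{-1})_+\,d\tau=\mathrm{const}+\int_0^{n'}\big(F_\nu-B+\theta F_{\eta^\pi}\big)_+\,dz.$$

On $I$ we have $F_\nu>B$. That part of the integral equals $\mathrm{const}+\theta\int_IF_{\eta^\pi}dz$, and $\int_IF_{\eta^\pi}dz=\int k\,d\eta^\pi$. On $(2i+1,2i+2)$ we have $B-F_\nu\ge(z-2i-1)/(C\Lambda)$. Each such interval therefore contributes between $0$ and $C\Lambda\theta^2/2$.

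The first new step proceeds to the second with probability $\omega$ and otherwise exits with payoff $b$. Then $b$ is an $\alpha$-quantile under every policy. By (2), the CVaR equals $b-(\omega/\alpha)G_{\mathcal Q_{C\psi}\mu}(b)$. ∎

**Hardness for CVaR.** Apply Lemma 3 with (7). Then apply Lemma 4 with $\theta\ge1/P$ small enough that its term $O(n^2\theta)$ is at most $m^3/20$. For the resulting depth $T$, choose $\gamma=1-1/(2T)$, so that $\gamma^{-T}\le2$. Dividing all payoffs and weights by $4C$ puts their actual values in the allowed ranges and divides the CVaR by $4C$.

All parameters and constants above can be computed to any inverse-polynomial accuracy, using bisection for $B$. By stability, sufficiently fine rounding gives a rational instance of polynomial size such that, for some $\varrho\ge1/P$ and every policy,

$$\big|\mathrm{CVaR}_\alpha(\eta^\pi)-\mathrm{const}+\varrho\,\mathbb E^\pi J\big|\le\varrho/8.\tag{8}$$

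The optimal values in the two cases of the game are separated by $\varrho/4$. Accuracy $\varepsilon=\varrho/10$ distinguishes them.

**Hardness for the entropic risk.** The pair $k(z)=e^{-\beta z}$, $z_j=j/(2n)$ is regular. Apply Lemma 3, and choose $\gamma$ and round as above. The minimum of $\int k\,d\eta^\pi$ differs by an amount of order $m^3$ or more between the two cases. This integral lies between two positive constants, so the same is true of the maximum of $\mathrm{Ent}_\beta$.

**Membership in PSPACE.** Truncate at a depth $T=O(H\log(H/\delta))$ with $2H\gamma^T\le\delta$. Replace $\psi$ by a rational step function within $\delta$ of it. These changes move every $\eta^\pi$ by $O(H\delta)$ in $w_\infty$.

Represent laws on a grid of mesh $\delta$ in $[-2H,H]$, with masses that are multiples of $\xi$. Call the point mass at zero *attainable* at $(s,T)$. Call a law attainable at $(s,t)$ if it is obtained as follows:

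1. Choose action probabilities that are multiples of $\xi$.
2. For each $(a,r,s')$, choose a law attainable at $(s',t+1)$.
3. Apply (1), and round the locations and then the masses.

Recursive enumeration decides attainability in space polynomial in the size, $1/\delta$ and $\log(1/\xi)$.

At time $t$, compare laws by the convex transport cost $(|x-x'|-(T-t)\delta)_+$. By backward induction, each attainable law is within $\xi$ times a polynomial of the truncated distorted return of some policy, and conversely. Both criteria are 1-Lipschitz in $w_\infty$ and $e^{O(H)}$-Lipschitz in $w_1$. An inverse-polynomial $\delta$ and an exponentially small $\xi$ therefore suffice. We output the best value over the laws attainable at $(s_0,0)$. ∎

### A.3 Proof of Theorem 3

We reduce from exact cover [19]: given a $0/1$ matrix $A$ with $q'$ rows and $q$ columns, decide whether $Ax=\mathbf1$ for some $x\in\{0,1\}^q$.

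Use (7) with $n=4(q+q')+1$, and let $[\tau_-,\tau_+]$ and $\lambda$ be as in Lemma 4. Assign two odd gaps to each row and two even gaps to each column, all distinct. Give the two gaps of each pair the signs $+$ and $-$. Reserve one further gap.

Put $y=(\tau_+-\tau_-)/(4(n+1))$ and $f_j=\tau_-+4jy$. The first step has weight $c$ and leads to a uniformly random column $i$, where there are two actions.

- Action $0$ exits with $\mathbb P(Z<z_j)=f_j$ for $j=1,\dots,n$.
- Action $1$ modifies this law. It moves $\pm y$ at the gaps of column $i$, $\pm yA_{li}$ at the gaps of each row $l$, and $d_i$ at the reserved gap, where $|d_i|\le y$.

A policy is a vector $x\in[0,1]^q$ of probabilities of action $1$, so every policy is stationary. Let $e=y/q$. At the first step, $F_j=f_j\pm ex_i$ at the gaps of column $i$, and $F_j=f_j\pm e(Ax)_l$ at the gaps of row $l$. All these values lie in $[\tau_-,\tau_+]$.

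The paired moves cancel in $\mathbb Ek(Z)$, because every $v_j$ equals $1/2$. Lemma 2 gives

$$\int k\,d\eta^\pi=\mathrm{const}+\frac1{2q}\sum_id_ix_i+c\sum_{j\text{ assigned}}\kappa_j\Psi(F_j)+O\big(c\max_i|d_i|+c^2\big).$$

At a row gap, subtract from $u\mapsto\Psi(f_j\pm eu)$ its tangent at $u=1$. Since $\Psi''\ge\lambda$, the remainder is at least $\lambda e^2(u-1)^2/2$, and it vanishes at $u=1$. At a column gap, subtract from $u\mapsto-\Psi(f_j\pm eu)$ its chord over $[0,1]$. The remainder is at least $\lambda e^2u(1-u)/2$, and it vanishes at $0$ and $1$.

The tangents and chords sum to an affine function of $x$. We cancel its linear part by choosing $d_i=O(Pc)$. Thus

$$\int k\,d\eta^\pi=\mathrm{const}+c\,\mathcal E(x)+O(Pc^2),$$

where $\mathcal E$ vanishes at every exact cover and

$$\mathcal E(x)\ge\lambda e^2\Big(\|Ax-\mathbf1\|_2^2+\sum_ix_i(1-x_i)\Big).$$

Suppose that there is no exact cover, and let $\bar x$ be a nearest $0/1$ vector to $x$. Some row has $|(A\bar x)_l-1|\ge1$. Hence either $|(Ax)_l-1|\ge1/2$ or $\|x-\bar x\|_1\ge1/2$. In both cases, $\mathcal E(x)\ge\lambda e^2/4$.

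Take $c$, and then $\theta$ in Lemma 4, to be sufficiently small inverse polynomials. This gives an inverse-polynomial gap in CVaR. Episodes have at most five steps, so the factors $\gamma^{-t}$ are bounded. We rescale and round as before. ∎

### A.4 Proof of Corollary 1

For part 1, take the instance in (8) and multiply its rewards by $\delta$. Give each pair

$$N(s,a)=\big\lceil(\delta\max\{c(s,a),\delta\})^{-2}\big\rceil$$

samples, with transition frequencies as close as possible to the prescribed probabilities. After undoing the scaling, the weights have changed by $O(\delta)$ and the transition probabilities by $O(\delta^2)$. By stability, a small inverse polynomial $\delta$ preserves the gap. The dataset has polynomial size.

For part 2, projection onto $M$ quantile atoms moves a law on $[-2H,H]$ by $O(H/M)$ in $w_1$. Stability again preserves the gap for a polynomial $M$.

For part 3, use the game in which $q$ coins are followed by $q$ choices and $J=\sum_{i\le q}(x_i-x_{q+i})^2$. By (8), a $\varrho/10$-optimal policy has $\mathbb EJ<1/2$. It therefore copies all coins with probability at least $1/2$. At the start of round $q+1$, the state carries no information about the coins. A policy with $L$ memory states thus succeeds with probability at most $L2^{-q}$. ∎

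### A.5 Proof of Proposition 1

Write $\mu\preceq\nu$ if $G_\mu\ge G_\nu$ everywhere. Since $G_\mu$ and $t\mapsto\int_0^tF_\mu^{-1}$ are convex conjugates, this is equivalent to $\mathrm{CVaR}_t(\mu)\le\mathrm{CVaR}_t(\nu)$ for all $t$. The order is preserved by mixing, increasing affine maps and $w_1$-limits. By Lemma 1, it is also preserved by $\mathcal Q_{c\psi^\downarrow}$.

The right side of Lemma 1 is the same for $c\psi$ and $c\psi^\downarrow$. Hence $\mathcal Q_{c\psi^\downarrow}\mu\preceq\mathcal Q_{c\psi}\mu$.

Next, $\int_0^t\psi^\downarrow=2\Psi(t/2)\le2\Psi(t)$. The quantity $t\,\mathrm{CVaR}_t$ is the least integral of the random variable over an event of probability $t$. Therefore

$$t\,\mathrm{CVaR}_t(\mathcal Q_{2c\psi}\mu)\le\int_0^t(F_\mu^{-1}-2c\psi)\le\int_0^t(F_\mu^{-1}-c\psi^\downarrow)=t\,\mathrm{CVaR}_t(\mathcal Q_{c\psi^\downarrow}\mu).$$

Consequently, $\mu_1\preceq\mu_2\preceq\mu_3$ implies

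$$\mathcal Q_{2c\psi}\mu_1\preceq\mathcal Q_{c\psi^\downarrow}\mu_1\preceq\mathcal Q_{c\psi^\downarrow}\mu_2\preceq\mathcal Q_{c\psi^\downarrow}\mu_3\preceq\mathcal Q_{c\psi}\mu_3.$$

Iterate the three versions of (1) from a common starting point and pass to the limit. ∎

### A.6 Proof of Theorem 4

We may assume $W>0$, since otherwise Theorem 1 applies. Truncate the horizon, and round each discounted reward to a common grid of inverse-polynomial mesh without changing what the policy observes. Restrict $b$ in (2) to such a grid as well. These steps cost at most $\varepsilon/2$.

Use time-zero units, and shift each $\eta^\pi(h)$ by the reward accumulated along $h$. Each leaf of the history tree now carries a point mass at its total reward $Z$. The backups consist of mixtures and of distortions whose weights sum to at most $W$ along every path. Fix $b$ and $\pi$, and write $\eta=\eta^\pi$.

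**Localization.** Define $\eta'$ by the same backups, with $Z$ clipped to $[b,b+W]$. We claim that

$$G_\eta(b)=\mathbb E(b-Z)_++G_{\eta'}(b).\tag{9}$$

If $\bar x$ denotes $x$ clipped to an interval $[b,b']$, then

$$(z-x)_+=(b-x)_++(z-\bar x)_+\qquad\text{for }z\in[b,b'].\tag{10}$$

Hence, at a leaf, $G_\eta-G_{\eta'}$ equals the constant $(b-Z)_+$ on $[b,b+W]$.

Suppose that $G_\mu-G_\nu$ is constant on $[b,b'+c]$, where $b'\ge b$. Then the quantile functions of $\mu$ and $\nu$ agree after clipping to this interval. Applying (10) on it at the points $z+c\psi(\tau)$ shows that $G_{\mathcal Q_{c\psi}\mu}-G_{\mathcal Q_{c\psi}\nu}$ equals the same constant on $[b,b']$. Mixing averages these constants, so backward induction proves (9).

**Unbiased rounding.** Every $\eta'(h)$ is supported on $[b-W,b+W]$. Let $K=\lceil2/(\alpha\delta)^2\rceil$ and $\Delta=W/K$. Define $\eta''$ on the grid $b+\Delta\mathbb Z$ as follows. Round each clipped payoff to the grid. In each distortion, replace $c\psi(U)$ by its unbiased random rounding to the adjacent multiples of $\Delta$, and clip the result to $[b-W,b+W]$.

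Given $U$, the rounding error has mean zero and variance at most $c\Delta$. Coupling through the same $U$ shows that a distortion increases $w_2^2(\eta',\eta'')$ by at most $c\Delta$. Since $w_2^2$ is convex under mixing, at the root we have

$$w_2^2(\eta',\eta'')\le\Delta^2+W\Delta\le(\alpha\delta W)^2.$$

This is the analogue of the square-root rate for monotone schemes for conservation laws [20]. Replacing $\eta'$ by $\eta''$ in (9) thus changes the objective in (2) by at most $\delta W$, for every policy.

**Dynamic programming.** The pair $\big(\eta''(h),\mathbb E[(b-Z)_+\mid h]\big)$ is a vector of $2K+2$ numbers. It is determined by the action probabilities at $h$ and the vectors of the children of $h$. The set of attainable vectors depends only on the time, the state and the accumulated reward, which take polynomially many values.

Compute these sets backward. Form the mixtures one child at a time, and round the action probabilities and all partial sums to an inverse-polynomial grid. The randomized distortion is nonexpansive in $w_1$, as one sees by using the same $U$ and the same rounding for both inputs. The rounding errors therefore add, and a fine enough grid keeps their total effect below $\varepsilon/2$.

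Each set has $(\mathrm{size})^{O(K)}$ elements. Maximizing over $b$ and the vectors at the root completes the proof. ∎
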